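\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient-Energy Bounds via a Covariance Inequality:\\
A Short Convergence Proof for Generalized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi recently proved that generalized stochastic gradient descent (SGD) reduces the
gradient energy of an $\cH(\Psi)$-smooth objective to twice the noise level, and
deduced a bound on the risk gap. That proof establishes a duality between
generalized convexity and smoothness and applies it twice, first to bound the
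energy of the full gradient and then to return to the mini-batch gradient. We
prove the same theorem, with the same constants, using neither the duality nor the
energy of the full gradient. The expected cost of a noisy step is the covariance
between the gradient and the step, and this covariance can be bounded in one line.
The argument needs only uniform monotonicity of $\nabla\Psi$, which is weaker than
the original hypothesis. We also include short proofs of Qi's theorems on
generalized gradient descent (GD) and on composite objectives.
\end{abstract}

\noindent\textbf{Keywords:} non-convex optimization; generalized smoothness;
gradient energy; uniform monotonicity; Fenchel--Young inequality

\section{Introduction}
\label{sec:intro}

If the first-order Taylor remainder of an objective is bounded by a convex function
$\Psi$, the natural step for a gradient $u$ is $p=\nabla\Psi^*(u)$, and the natural
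measure of progress is the gradient energy $\Psi^*(u)$. Qi~\cite{Qi26} builds a
convergence theory on these two objects, with a view to the training of deep
networks. Its main convergence result, \cite[Theorem~11]{Qi26}, treats mini-batch
gradients. The difficulty there is that $\nabla\Psi^*$ is nonlinear, so an unbiased
gradient generally produces a biased step.

Two earlier ways of handling this bias are relevant here:
\begin{enumerate}
\item For strongly convex geometries, Ghadimi, Lan and Zhang~\cite{GLZ16} isolate
the inner product of the noise with the step. They bound it by showing that the
step is a Lipschitz function of the gradient. This relies on a quadratic modulus of
convexity.
\item For a general modulus $\Pi$, Qi~\cite{Qi26} proves that $\cH(\Pi)$-convexity
of $\Psi$ makes $\Psi^*$ an $\cH(\Pi^*)$-smooth function. One expansion of $\Psi^*$
then bounds the energy of the full gradient, and a second transfers the bound to
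the mini-batch gradient. We know of no other proof of the theorem.
\end{enumerate}

We use the decomposition of the first approach and observe that no continuity
estimate for the step is needed. Write $\xi=u-\E u$ for the noise and
$C=\E\ip{\xi}{p}$ for the term to be bounded. Monotonicity of $\nabla\Psi$,
followed by the definition of $\Pi^*$, gives
\[
 C\ \ge\ 2\,\E\,\Pi(p-\E p)\ \ge\ 2C-2\,\E\,\Pi^*(\xi).
\]
Hence $C\le 2\,\E\,\Pi^*(\xi)$, which is exactly the noise term of the theorem. A
telescoping sum completes the energy bound.

\paragraph{Contributions}
\begin{itemize}
\item We prove both conclusions of \cite[Theorem~11]{Qi26} from the definitions
(Theorem~\ref{thm:sgd}). The only result we quote is the textbook fact that
$\nabla\Psi^*(u)$ attains the supremum defining $\Psi^*(u)$, which the original
proof also uses.
\item We replace $\cH(\Pi)$-convexity of $\Psi$ by a condition that is strictly
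weaker for a given $\Pi$, and we show that the factor $2$ in the noise term cannot
be lowered.
\item We also prove the other two principal results,
\cite[Theorems~8 and~14]{Qi26}. These proofs are condensed forms of the original
arguments, and we claim no new idea for them. We show by example that one
hypothesis used implicitly in \cite[Theorem~8]{Qi26} cannot be dropped.
\end{itemize}

\paragraph{Organization}
Sections~\ref{sec:pre} and~\ref{sec:def} fix the notation and the function
classes. Section~\ref{sec:methods} states the convergence theorems,
Section~\ref{sec:comp} treats composite objectives, and Section~\ref{sec:ex} tests
the hypotheses on examples. Section~\ref{sec:concl} concludes.
Appendix~\ref{app:lemmas} records the quoted fact, Appendix~\ref{app:related}
compares the argument with earlier ones, and Appendix~\ref{app:proofs} contains the
proofs.

\section{Preliminaries}
\label{sec:pre}

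\subsection{Notation}
\begin{itemize}
\item Objectives are real-valued on all of $\R^N$ and bounded below. We write
$f_*=\inf f$.
\item The conjugate of $\Psi$ is $\Psi^*(w)=\sup_x\{\ip{w}{x}-\Psi(x)\}$. Thus
$\Psi(x)\ge\ip{w}{x}-\Psi^*(w)$, the Fenchel--Young inequality.
\item Objectives need not be differentiable. The field $\nabla f$ enters only
through the inequalities of Definition~\ref{def:classes}, so one may set it to zero
at points of non-differentiability, as \cite{Qi26} does. As in the proofs of that
paper, the gradient of an average is the average of the gradients, and the gradient
of a composition is given by the chain rule.
\item Each iteration starts from a fixed $\theta_0$ and is assumed to be well
defined, that is, $\nabla\Psi^*$ exists at the gradients encountered.
\end{itemize}

\section{Generalized Convexity and Smoothness}
\label{sec:def}

All definitions in this paper are those of \cite{Qi26}.

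\subsection{Energy Functions}

\begin{definition}[Energy Function]
An \emph{energy function} is a differentiable, strictly convex function
$\Psi\colon\R^N\to\R$ that is minimized at $0$ and has the form
$\Psi(x)=\Psi_\circ(\|x\|)$ for some norm.
\end{definition}

Energy functions are even. Maximizing first over each sphere $\|x\|=r$ gives
\begin{equation}\label{eq:radial}
 \Psi^*(w)=\sup_{r\ge0}\{r\|w\|_*-\Psi_\circ(r)\},
\end{equation}
so $\Psi^*(w)$ is a non-decreasing function of the dual norm $\|w\|_*$. For a
scalar tolerance $\varepsilon>0$, the symbol $\Psi^*(\varepsilon)$ denotes its
value at $\|w\|_*=\varepsilon$.

\subsection{Connecting Gradients and Optimal Values}

\begin{definition}[Generalized Convexity and Smoothness]
\label{def:classes}
Let $\Psi$ and $\psi$ be energy functions. A function $f$ is
\emph{$\cH(\Psi)$-smooth} if it satisfies \eqref{eq:smooth}, and
\emph{$\cH(\psi)$-convex} if it satisfies \eqref{eq:convex}, for all $\theta$ and
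$x$:
\begin{align}
 f(\theta)-f(\theta-x)&\ge\ip{\nabla f(\theta)}{x}-\Psi(x),\label{eq:smooth}\\
 f(\theta)-f(\theta-x)&\le\ip{\nabla f(\theta)}{x}-\psi(x).\label{eq:convex}
\end{align}
\end{definition}

These are the bounds on the Taylor remainder in \cite[Definition~2]{Qi26}, written
at the point $\theta-x$. Both are preserved by averaging. Taking the supremum over
$x$ on both sides yields, respectively,
\begin{align}
 f(\theta)-f_*&\ge\Psi^*(\nabla f(\theta)),\label{eq:lower}\\
 f(\theta)-f_*&\le\psi^*(\nabla f(\theta)).\label{eq:upper}
\end{align}
This proves the gradient bounds of \cite[Theorem~3]{Qi26}.

\section{Generalized GD and SGD}
\label{sec:methods}

\subsection{Generalized GD}

\subsubsection{Definitions}

\begin{definition}[Generalized GD]
For an $\cH(\Psi)$-smooth objective $G$ and a learning rate $\alpha$, set
\[
 g_k=\nabla G(\theta_k),\qquad p_k=\nabla\Psi^*(g_k),\qquad
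 \theta_{k+1}=\theta_k-\alpha p_k.
\]
\end{definition}

\subsubsection{Convergence Analysis}

\begin{theorem}[{\cite[Theorem~8]{Qi26}}]
\label{thm:gd}
Let $\Delta=G(\theta_0)-G_*$, and take $\alpha=1$ in Conclusions 2--4.
\begin{enumerate}
\item The decrease guaranteed by \eqref{eq:smooth} is largest at $\alpha=1$, and
for this value $G(\theta_{k+1})\le G(\theta_k)-\Psi^*(g_k)$.
\item If $\Psi^*(\varepsilon)>0$ and $T>\Delta/\Psi^*(\varepsilon)$ is an integer,
then some $k<T$ satisfies $\Psi^*(0)\le\Psi^*(g_k)<\Psi^*(\varepsilon)$.
\item If $G$ is also $\cH(\psi)$-convex, with $\psi$ and $\Psi$ built on the same
norm, then this $k$ satisfies $G(\theta_k)-G_*\le\psi^*(\varepsilon)$.
\item Suppose that $G$ is $\cH(\psi)$-convex and $\Psi^*\ge t\psi^*+b$, where
$0<t<1$ and $b\in\R$. Let $\delta=\psi^*(\varepsilon)-\psi^*(0)>0$ and
$\kappa=-1/\log(1-t)$. Then
\[
 G(\theta_k)-G_*\le\delta-\frac bt
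 \quad\text{whenever}\quad
 k\ge\kappa\log\max\Bigl\{1,\frac{\Delta+b/t}{\delta}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:gd} for the proof. The statement makes explicit three points
that the original proof uses: the meaning of an optimal learning rate, the
positivity of the tolerances, and the common norm in Conclusion~3. Without the last
of these, Conclusion~3 is false (Section~\ref{sec:norm}).

\subsection{Generalized SGD}

\subsubsection{Definitions}

\begin{definition}[Generalized SGD]
Let $s$ be a dataset of $n$ samples, and let each sample loss $G(\cdot,z)$ be
$\cH(\Psi)$-smooth and $\cH(\psi)$-convex. For a batch $B$, write $G(\cdot,B)$ for
the average loss and $G(B)_*$ for its infimum. Given random batches $s_k$ of size
$m\le n$ from $s$, generalized SGD with unit learning rate is
\[
 u_k=\nabla G(\theta_k,s_k),\qquad p_k=\nabla\Psi^*(u_k),\qquad
 \theta_{k+1}=\theta_k-p_k.
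\]
Its noise is $\xi_k=u_k-\nabla G(\theta_k,s)$.
\end{definition}

There are finitely many batches, so each of these random variables takes finitely
many values.

\begin{definition}[Model Capacity Risk]
Let $s^j$ be a uniformly sampled batch of size $j$, and let $Z$ be a uniform
element of $s$. Then
\[
 R_G(s,j)=\E\,G(s^j)_*-\E\,G(Z)_*.
\]
\end{definition}

Sampling may be with replacement throughout or without replacement throughout. In
statements involving $R_G$, the batch $s_k$ is a copy of $s^m$ drawn independently
of $\theta_k$.

\subsubsection{Convergence Analysis}

Qi assumes that $\Psi$ is itself $\cH(\Pi)$-convex for an energy function $\Pi$,
that is,
\[
 \Psi(x)-\Psi(y)-\ip{\nabla\Psi(y)}{x-y}\ge\Pi(x-y).
\]
Adding the same inequality with $x$ and $y$ exchanged gives
\begin{equation}\label{eq:mono}
 \ip{\nabla\Psi(x)-\nabla\Psi(y)}{x-y}\ge2\,\Pi(x-y)\qquad\text{for all }x,y.
\end{equation}
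We need only this consequence.

\begin{lemma}[Covariance inequality]
\label{lem:cov}
Assume \eqref{eq:mono}. Let $p$ be a random vector with finitely many values, and
put $u=\nabla\Psi(p)$ and $\xi=u-\E u$. Then
\[
 \E\ip{\xi}{p}\le2\,\E\,\Pi^*(\xi).
\]
\end{lemma}

See Appendix~\ref{app:cov} for the proof. The main theorem follows from it.

\begin{theorem}[{\cite[Theorem~11]{Qi26}}]
\label{thm:sgd}
Suppose that $\Psi$ is $\cH(\Pi)$-convex, or merely that \eqref{eq:mono} holds.
Suppose also that, for all $k$,
\[
 \E[\xi_k\mid\theta_k]=0,\qquad \E[\Pi^*(\xi_k)\mid\theta_k]\le\Sigma_\Pi.
\]
Let $\Delta=G(\theta_0,s)-G(s)_*$, let $\Psi^*(\varepsilon)>2\Sigma_\Pi$, and put
\[
 T_\varepsilon=\max\Bigl\{1,\Bigl\lceil
 \frac{\Delta}{\Psi^*(\varepsilon)-2\Sigma_\Pi}\Bigr\rceil\Bigr\}.
\]
\begin{enumerate}
\item[(i)] The gradient energy satisfies
\[
 \min_{0\le k<T_\varepsilon}\E\,\Psi^*(u_k)\le\Psi^*(\varepsilon).
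\]
\item[(ii)] If $\Psi^*\ge t\psi^*+b$ for some $t>0$ and $b\in\R$, then
\[
 \min_{0\le k<T_\varepsilon}\E\,G(\theta_k,s)-G(s)_*
 \le\frac{\Psi^*(\varepsilon)-b}{t}+R_G(s,m)-R_G(s,n)
 \le\frac{\Psi^*(\varepsilon)-b}{t}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sgd} for the proof, which does not depend on
Theorem~\ref{thm:gd}. Here $\Psi$, $\psi$ and $\Pi$ may be built on different norms
and need not vanish at the origin.

\begin{rmk}[The full gradient]
The original proof yields, along the way, a descent inequality for
$v_k=\nabla G(\theta_k,s)$, on which \cite[Corollary~12]{Qi26} rests. We do not
need it, but it too is available without the duality. If $\Psi$ is
$\cH(\Pi)$-convex, so is $f=\Psi-\ip{v_k}{\cdot}$, with $\nabla f(p_k)=\xi_k$ and
$f_*=-\Psi^*(v_k)$. Hence \eqref{eq:smooth} and \eqref{eq:upper} give
\[
 G(\theta_{k+1},s)-G(\theta_k,s)\le f(p_k)\le-\Psi^*(v_k)+\Pi^*(\xi_k).
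\]
\end{rmk}

\section{Composite Optimization Problem}
\label{sec:comp}

\subsection{Definitions}

\begin{definition}[Composite Objective and Structure Matrix]
Let $G(\theta,z)=F(h_\theta(z))$, where $F\colon\R^d\to\R$ is $\cH(\Phi)$-smooth
and $\cH(\phi)$-convex. Let $J_z\in\R^{N\times d}$ be the Jacobian of $h_\theta(z)$
with respect to $\theta$. The \emph{structure matrix} is $A_z=J_z^\top J_z$, and it
is assumed to be positive definite.
\end{definition}

Following \cite[Section~5.1]{Qi26}, we take $\Phi$ and $\phi$ to be built on the
Euclidean norm. Formula \eqref{eq:radial} then defines their conjugates on vectors
of any dimension.

\subsection{Bounds on the Risk}

\begin{theorem}[{\cite[Theorem~14]{Qi26}}]
\label{thm:comp}
Each sample $z$ satisfies
\[
 \Phi^*\Bigl(\frac{\nabla_\theta G(\theta,z)}{\sqrt{\lambda_{\max}(A_z)}}\Bigr)
 \le G(\theta,z)-F_*\le
 \phi^*\Bigl(\frac{\nabla_\theta G(\theta,z)}{\sqrt{\lambda_{\min}(A_z)}}\Bigr).
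\]
Moreover, $G(\theta,s)-F_*$ lies between the averages of the two outer terms over
the samples.
\end{theorem}

See Appendix~\ref{app:comp} for the proof.

\section{Examples}
\label{sec:ex}

The proofs do not depend on this section.

\subsection{The Factor 2 Is Sharp}

On $\R$, take $s=\{-1,1\}$, $G(\theta,z)=(\theta-z)^2/2$ and
$\Psi(x)=\psi(x)=\Pi(x)=x^2/2$. Start at $\theta_0=1$ and draw one fresh uniform
sample $z_k$ at each step. Then $\xi_k=-z_k$, so we may take $\Sigma_\Pi=1/2$.
Since $\theta_{k+1}=z_k\in\{-1,1\}$, every $k$ satisfies
\[
 \E\,\Psi^*(u_k)=\tfrac12\E(\theta_k-z_k)^2=1=2\Sigma_\Pi.
\]

\subsection{Monotonicity Is a Weaker Hypothesis}
\label{sec:weaker}

The same losses are $\cH(\Psi)$-smooth for $\Psi(x)=(x^4+1)/4\ge x^2/2$. Condition
\eqref{eq:mono} holds with $\Pi(x)=x^4/8$, because
\[
 (x^3-y^3)(x-y)=\tfrac14(x-y)^4+\tfrac34(x^2-y^2)^2.
\]
However, $\Psi$ is not $\cH(\Pi)$-convex, since
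$\Psi(2)-\Psi(-1)-3\Psi'(-1)=27/4<81/8=\Pi(3)$.

\subsection{The Common Norm in Theorem~\ref{thm:gd}}
\label{sec:norm}

On $\R^2$, take $G(x,y)=\psi(x,y)=x^2/32+y^2/2$, and define $\Psi$ by
\[
 \Psi^*(w)=\rho(\|w\|_2),\qquad \rho(r)=\int_0^r\tau e^{-1/\tau}\,d\tau.
\]
The derivative $\rho'$ increases strictly and continuously from $0$ to $\infty$, so
$\Psi$ is an energy function. Since $\rho(r)\le r^2/2$, we have
$\Psi\ge\frac12\|\cdot\|_2^2\ge\psi$. Thus $G$ is $\cH(\Psi)$-smooth and
$\cH(\psi)$-convex.

From $(1,0)$, generalized GD produces points $(x_k,0)$ with
$x_{k+1}=x_k-\rho'(x_k/16)\in[15x_k/16,\,x_k)$. Take the tolerance
$\varepsilon=(0,r)$ with $0<r<1/8$. The target
$G(\theta_k)\le\psi^*(\varepsilon)=r^2/2$ means $x_k\le4r$. The first iterate with
$x_k\le8r$ has $x_k>7r$, and each later step has length at most
$\rho'(r/2)=(r/2)e^{-2/r}$. The number $T$ of steps needed is therefore at least
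$6e^{2/r}$. Integrating over $[2r/3,r]$ gives
$\rho(r)\ge\frac5{18}r^2e^{-3/(2r)}$, and so
\[
 T\,\Psi^*(\varepsilon)\ge\tfrac53\,r^2e^{1/(2r)}\longrightarrow\infty
 \qquad(r\to0).
\]
Hence the bound $T=\mathcal O(1/\Psi^*(\varepsilon))$ can fail when the two norms
differ.

\paragraph{Scope and limitations}
As in the original proof, $\alpha=1$ is optimal for the guaranteed decrease.
Another learning rate may do better on a particular objective. We make no claim
about the experiments of \cite{Qi26} or its results on particular losses and
architectures.

\section{Conclusion}
\label{sec:concl}

In expectation, the descent inequality for generalized SGD differs from its
deterministic counterpart by a single covariance. Uniform monotonicity and the
Fenchel--Young inequality bound that covariance with the sharp constant. The
convergence theorem therefore needs no smoothness estimate for $\Psi^*$.

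\begin{thebibliography}{99}

\bibitem{AP95}
D.~Az\'e and J.-P.~Penot.
Uniformly convex and uniformly smooth convex functions.
\emph{Ann. Fac. Sci. Toulouse Math.} (6) 4 (1995), 705--730.

\bibitem{GLZ16}
S.~Ghadimi, G.~Lan and H.~Zhang.
Mini-batch stochastic approximation methods for nonconvex stochastic composite
optimization.
\emph{Math. Program.} 155 (2016), 267--305. Numbering as in arXiv:1308.6594.

\bibitem{KNS16}
H.~Karimi, J.~Nutini and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the
Polyak--\L{}ojasiewicz condition. arXiv:1608.04636, 2016.

\bibitem{MPTD21}
C.~J.~Maddison, D.~Paulin, Y.~W.~Teh and A.~Doucet.
Dual space preconditioning for gradient descent.
\emph{SIAM J. Optim.} 31 (2021). arXiv:1902.02257.

\bibitem{Mairal}
J.~Mairal.
Incremental majorization-minimization optimization with application to large-scale
machine learning. arXiv:1402.4419, 2014.

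\bibitem{MMW99}
W.-K.~Mak, D.~P.~Morton and R.~K.~Wood.
Monte Carlo bounding techniques for determining solution quality in stochastic
programs. \emph{Oper. Res. Lett.} 24 (1999), 47--56.

\bibitem{OQLP25}
K.~Oikonomidis, J.~Quan, E.~Laude and P.~Patrinos.
Nonlinearly preconditioned gradient methods under generalized smoothness.
\emph{ICML}, 2025.

\bibitem{OQP25}
K.~Oikonomidis, J.~Quan and P.~Patrinos.
Nonlinearly preconditioned gradient methods: momentum and stochastic analysis.
\emph{NeurIPS}, 2025.

\bibitem{Qi26}
B.~Qi.
Generalized convexity and smoothness via conjugate duality, with applications to
deep network training. arXiv:2608.09523, 2026.

\bibitem{QGL}
B.~Qi, W.~Gong and L.~Li.
Extended convexity and smoothness and their applications in deep learning.
arXiv:2410.05807.

\bibitem{Roc70}
R.~T.~Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

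\appendix

\section{Supporting Lemma}
\label{app:lemmas}

\begin{lemma}[{\cite[Theorem~23.5]{Roc70}}]
\label{lem:max}
Let $\Psi$ be a closed proper convex function. Then $p\in\partial\Psi^*(u)$ if and
only if $p$ maximizes $x\mapsto\ip{u}{x}-\Psi(x)$.
\end{lemma}

For an energy function the gradient of this expression vanishes at the maximizer.
Thus $p=\nabla\Psi^*(u)$ satisfies
\begin{equation}\label{eq:step}
 \ip{u}{p}-\Psi(p)=\Psi^*(u),\qquad \nabla\Psi(p)=u.
\end{equation}

\section{Related Work}
\label{app:related}

\subsection{The Original Proof}

The statements of Theorems~\ref{thm:gd}, \ref{thm:sgd} and~\ref{thm:comp} are due
to Qi~\cite{Qi26}, who extends a framework for powers of norms from~\cite{QGL}. The
table lists the main steps on which the original proof of Theorem~\ref{thm:sgd}
depends, and what replaces each of them here.

\begin{center}
\renewcommand{\arraystretch}{1.25}
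\begin{tabular}{p{0.56\linewidth}p{0.34\linewidth}}
\hline
Step in \cite{Qi26} & In this paper\\
\hline
Conjugates of energy functions are energy functions (Proposition~1)
 & Not used\\
Duality of convexity and smoothness, proved by conjugating an auxiliary function
(Proposition~2)
 & Not used\\
Two expansions of $\Psi^*$, linked by a bound on the energy of the full gradient
 & One covariance bound (Lemma~\ref{lem:cov})\\
Bound on the gap by the gradient energy (Theorem~3)
 & The supremum of \eqref{eq:convex}\\
Monotonicity of $R_G$, by a leave-one-out identity (Proposition~10)
 & $\E\inf\le\inf\E$, applied directly\\
\hline
\end{tabular}
\end{center}

The duality is not concealed in Lemma~\ref{lem:cov}. For the pair $(\Psi,\Pi)$ of
Section~\ref{sec:weaker}, our proof applies although $\Psi$ is not
$\cH(\Pi)$-convex. By the duality itself, the $\cH(\Pi^*)$-smoothness of $\Psi^*$
on which the original proof relies is then false. For the classical duality between
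uniformly convex and uniformly smooth functions, see Az\'e and Penot~\cite{AP95}.

\subsection{Gradient Methods with Nonlinear Steps}

The closest precedent for our argument is \cite[Lemma~2, Proposition~1 and the
proof of Theorem~2]{GLZ16}. Three ideas come from there: isolating the inner
product of noise and step, subtracting from the step a vector determined by the
past, and using monotonicity of the gradient map. That paper subtracts the
noise-free step and finishes with a Lipschitz estimate. We subtract the mean step
and absorb the covariance by the Fenchel--Young inequality. The absorption is what
allows an arbitrary modulus $\Pi$.

Updates of the form $\theta-\alpha\nabla\Psi^*(\nabla G(\theta))$ were studied
earlier as dual space preconditioning~\cite{MPTD21} and as nonlinear
preconditioning~\cite{OQLP25}, and a stochastic version is analyzed
in~\cite{OQP25}. Those papers work with other notions of generalized smoothness.

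The remaining ingredients are standard. Choosing the step that optimizes
\eqref{eq:smooth} is majorization-minimization; see, for example,~\cite{Mairal}.
The recursion in Conclusion~4 of Theorem~\ref{thm:gd} is Polyak's argument;
see~\cite{KNS16}. The downward bias of a sampled optimal value and its monotonicity
in the sample size are known in stochastic programming~\cite{MMW99}.

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:gd}}
\label{app:gd}

\noindent\textbf{Conclusion 1.}
The decrease guaranteed by \eqref{eq:smooth} is $\ip{g_k}{x}-\Psi(x)$ at
$x=\alpha p_k$. By Lemma~\ref{lem:max}, the choice $x=p_k$ maximizes it over all of
$\R^N$, with value $\Psi^*(g_k)$.

\medskip
\noindent\textbf{Conclusion 2.}
Summing gives $\sum_{k<T}\Psi^*(g_k)\le\Delta<T\,\Psi^*(\varepsilon)$, so some term
is smaller than $\Psi^*(\varepsilon)$. By \eqref{eq:radial}, it is at least
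$\Psi^*(0)$.

\medskip
\noindent\textbf{Conclusion 3.}
By \eqref{eq:radial}, $\Psi^*$ and $\psi^*$ are non-decreasing functions of the
same norm. The strict inequality $\Psi^*(g_k)<\Psi^*(\varepsilon)$ therefore
implies $\psi^*(g_k)\le\psi^*(\varepsilon)$. Now apply \eqref{eq:upper}.

\medskip
\noindent\textbf{Conclusion 4.}
Put $D_k=G(\theta_k)-G_*+b/t$. Conclusion~1 and \eqref{eq:upper} give
\[
 D_k-D_{k+1}\ge\Psi^*(g_k)\ge t\psi^*(g_k)+b\ge tD_k.
\]
Hence $D_k\le(1-t)^kD_0$, which is at most $\delta$ for the stated values of $k$.
\qed

\subsection{Proof of Lemma~\ref{lem:cov}}
\label{app:cov}

Put $\bar p=\E p$ and $C=\E\ip{\xi}{p}$. Since $\E\xi=0$, we have
$C=\E\ip{\xi}{p-\bar p}$. Since $p-\bar p$ also has mean zero, we may add to $\xi$
the constant vector $\E u-\nabla\Psi(\bar p)$ without changing this expectation.
By \eqref{eq:mono} and the Fenchel--Young inequality,
\[
 C=\E\ip{\nabla\Psi(p)-\nabla\Psi(\bar p)}{p-\bar p}
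 \ge2\,\E\,\Pi(p-\bar p)
 \ge2\,\E\bigl[\ip{\xi}{p-\bar p}-\Pi^*(\xi)\bigr]
 =2C-2\,\E\,\Pi^*(\xi).
\]
As $C$ is finite, $C\le2\,\E\,\Pi^*(\xi)$. \qed

\subsection{Proof of Theorem~\ref{thm:sgd}}
\label{app:sgd}

\noindent\textbf{Conclusion (i).}
Apply \eqref{eq:smooth} to $G(\cdot,s)$ with $x=p_k$, and use \eqref{eq:step}:
\[
 G(\theta_k,s)-G(\theta_{k+1},s)
 \ge\ip{u_k-\xi_k}{p_k}-\Psi(p_k)
 =\Psi^*(u_k)-\ip{\xi_k}{p_k}.
\]
Here $u_k=\nabla\Psi(p_k)$ and $\xi_k=u_k-\E[u_k\mid\theta_k]$. So
Lemma~\ref{lem:cov}, applied conditionally on $\theta_k$, gives
$\E\ip{\xi_k}{p_k}\le2\Sigma_\Pi$. Taking expectations and summing over $k<T$, we
obtain
\[
 \frac1T\sum_{k<T}\E\,\Psi^*(u_k)\le\frac{\Delta}{T}+2\Sigma_\Pi.
\]
For $T=T_\varepsilon$ the right-hand side is at most $\Psi^*(\varepsilon)$.

\medskip
\noindent\textbf{Conclusion (ii).}
Put $a_j=\E\,G(s^j)_*$, so that $R_G(s,m)-R_G(s,n)=a_m-a_n$. Applying
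\eqref{eq:upper} to the batch loss gives
\[
 G(\theta_k,s_k)-G(s_k)_*\le\psi^*(u_k)\le\frac{\Psi^*(u_k)-b}{t}.
\]
Take expectations at an index $k$ supplied by (i). Because $s_k$ is a copy of $s^m$
independent of $\theta_k$,
\[
 \E\,G(\theta_k,s)-a_m\le\frac{\Psi^*(\varepsilon)-b}{t}.
\]
Both claimed inequalities now follow from $a_m\le a_n\le G(s)_*$, and these are two
instances of $\E\inf\le\inf\E$. For $a_n\le G(s)_*$, note that $G(\cdot,s^n)$ has
mean $G(\cdot,s)$. For $a_m\le a_n$, generate $s^m$ by keeping $m$ uniformly chosen
positions of $s^n$. Given $s^n$, the loss $G(\cdot,s^m)$ then has mean
$G(\cdot,s^n)$. \qed

\subsection{Proof of Theorem~\ref{thm:comp}}
\label{app:comp}

Put $w=\nabla F(h_\theta(z))$ and $g=\nabla_\theta G(\theta,z)=J_zw$. Applied to
$F$, the bounds \eqref{eq:lower} and \eqref{eq:upper} read
$\Phi^*(w)\le G(\theta,z)-F_*\le\phi^*(w)$. Since $\|g\|_2^2=w^\top A_zw$,
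\[
 \frac{\|g\|_2}{\sqrt{\lambda_{\max}(A_z)}}\le\|w\|_2
 \le\frac{\|g\|_2}{\sqrt{\lambda_{\min}(A_z)}}.
\]
The bound for one sample follows from the monotonicity in \eqref{eq:radial}, and
averaging gives the bound for the dataset. \qed

\end{document}
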